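# Proper multiple imputation in the functional linear model with partially observed Gaussian covariate and missing responses: a sharp threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiple imputation is meant to produce completed samples on which analyses unknown to the imputer can be run and combined by Rubin's rules. We determine when this is possible in the functional linear model with partially observed curves and missing responses. Curves and errors are Gaussian, and the covariance eigenvalues are $O(k^{-a})$ with $a>1$. The probability that a unit is complete is bounded below, and missingness may depend, in a bounded Lipschitz way, on an always observed part of the curve. Nothing is assumed about the reconstruction operator. The analyses are smooth functions of moments $\mathbb E\psi(X,Y)$, where $\psi$ has polynomial growth, has Hölder smoothness $s\in(0,2]$ in the curve, and is only measurable in the response. We prove that an imputation method which is asymptotically proper for each such law and analysis exists if and only if $s(a-1)>1$. A single algorithm, using neither $a$ nor $s$, achieves this. When $s(a-1)\le1$, every method has an error of order at least $n^{-s(a-1)/2}$ for some law and analysis, and our algorithm attains this order up to a logarithmic factor.

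## 1 Introduction

The linear model with scalar response is one of the basic tools of functional data analysis (Ramsay and Silverman, 2005). It relates independent copies $(X_i,Y_i)$, $i=1,\dots,n$, of a curve $X\in L^2(\mathcal I)$ and a real variable $Y$ through
$$Y_i=\alpha+\int_{\mathcal I}\theta(t)X_i(t)\,dt+\varepsilon_i,\tag{1.1}$$
where $\mathcal I$ is a compact interval and $\theta\in L^2(\mathcal I)$.

Two kinds of missing data occur in this model. The curve $X_i$ may be recorded only on a finite union of intervals $O_i\subseteq\mathcal I$, as in Kraus (2015) and Kneip and Liebl (2020). The response may also be absent, which we write $\delta_i=0$, with $\delta_i=1$ otherwise.

Crambes, Daayeb, Gannoun and Henchiri (2024) treat both kinds together. They reconstruct the curves, impute each missing response several times by adding resampled residuals to a fitted value, and study the prediction error. Their reason for imputing several times is that standard errors should then reflect the uncertainty due to the missing values. A bound on the prediction error does not settle whether this happens. Moreover, their curves are completed deterministically, and their fitted model is the same in all imputations.

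The question is delicate even in finite dimension. Rubin (1987) calls imputations *proper* when his combining rules are valid for them. Large-sample results were obtained by Schenker and Welsh (1988) for least squares analyses, and by Robins and Wang (2000) for parametric imputation models. A correct imputation model is not enough (Meng, 1994; Xie and Meng, 2017). For example, Rubin's variance can be asymptotically biased for a proportion under a correct normal regression model (Yang and Kim, 2016). Nonparametric methods for a scalar response and finite-dimensional covariates were studied by Aerts et al. (2002) and Chen and Haziza (2019); see Murray (2018) for a review. For sparsely observed curves, Petrovich et al. (2022) and Rao and Reimherr (2021) use multiple imputation to fit a given regression model. We know of no result showing that imputed curves can, or cannot, be proper for a whole nonparametric class of analyses.

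We answer this question for Gaussian curves and errors, when some units are complete and missingness depends regularly on an always observed part of the curve. Let the covariance eigenvalues be $O(k^{-a})$, and let the analyses have smoothness $s\in(0,2]$ in the curve. Then a method which is proper for every such law and analysis exists exactly when
$$s(a-1)>1.$$

The positive part needs no convergence rate for the reconstruction, no eigenvalue spacing, no condition on the eigenfunctions and no smoothness of $\theta$. The negative part applies to every imputation method. It holds with data missing completely at random, where discarding the incomplete units gives valid root-$n$ inference for all these analyses. It is therefore a limit of imputation itself.

Section 2 describes how the observed part of a unit is summarized. Section 3 presents the imputation method, and Section 4 gives the assumptions and results. The proofs are in Section 5.

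## 2 Representation of the partially observed units

We treat curve and response together, as $W=(X,Y)$ in $\mathbb H=L^2(\mathcal I)\oplus\mathbb R$. The *pattern* of a unit is $r=(O,\delta)$, and the complete pattern $(\mathcal I,1)$ is denoted by $*$. We observe $r$ and the orthogonal projection
$$\Pi_rW=(X\mathbf 1_O,\delta Y).$$
The part $\Pi_r^\perp W=W-\Pi_rW$ is missing. The pairs $(W_i,r_i)$ are independent and identically distributed. There may be a continuum of patterns.

We split the sample into two halves according to the parity of $i$. Each half is completed with the other one serving as *training half*. Put
$$K=\lceil n/\log n\rceil,\qquad \ell=\lceil(\log n)^{1/3}\rceil .$$
The first $K$ complete units of the training half are the *landmarks* $L_1,\dots,L_K$. Its other complete units form the *regression sample* $(W_t)_{t\in\mathcal T}$. If there are too few complete units for this, missing parts are set to zero.

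Fix an orthonormal basis $(e_k)$ of $\mathbb H$ with $e_1=(0,1)$. The *features* of $v\in\mathbb H$ are
$$F(v)=\big(1,\langle v,e_1\rangle,\dots,\langle v,e_\ell\rangle,\langle v,L_1\rangle,\dots,\langle v,L_K\rangle\big).$$

The *cell* of $v$ is determined by the integers $\lfloor2^\ell\arctan\langle v,e_k\rangle\rfloor$, $k\le\ell$. It is thus a function of $F(v)$. There are $M=n^{o(1)}$ cells, and as $n$ grows they form nested partitions which generate the Borel $\sigma$-field.

## 3 Multiple regression imputation

### 3.1 Deterministic regression imputation

Consider an incomplete unit with pattern $r$, observed part $v$ and features $f=F(v)$. We mask the regression sample in the same way and put $F_t=F(\Pi_rW_t)$. For $f$ in the span of the $F_t$, let $Hf\in\mathbb R^{\mathcal T}$ be the solution of $\sum_tu_tF_t=f$ with smallest Euclidean norm. The least squares prediction of the missing part is
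$$\widehat m_r(v)=\sum_{t\in\mathcal T}(Hf)_t\,\Pi_r^\perp W_t .$$

### 3.2 Random regression imputation

Let $W'$ be a complete unit from the same half as the incomplete one, called the *donor*. Put $v'=\Pi_rW'$ and $f'=F(v')$. Suppose that $Hf$ and $Hf'$ exist and that $\|Hf\|<1$. Then the quadratic equation $\rho^2+\|H(f-\rho f')\|^2=1$ has a unique root $\rho\in(0,1]$. With $u=H(f-\rho f')$, we complete the unit as
$$W^\star=v+\widehat m_r(v)+\rho\,\{\Pi_r^\perp W'-\widehat m_r(v')\}=v+\Pi_r^\perp\Big(\rho W'+\sum_tu_tW_t\Big).\tag{3.1}$$
In the remaining cases we use the last expression with $\rho=1$ and $u=0$.

Apart from these cases, the weights satisfy
$$\rho f'+\sum_tu_tF_t=f,\qquad \rho^2+\|u\|^2=1.\tag{3.2}$$
The second identity shrinks the donor's residual so as to compensate exactly for the estimation noise in $\widehat m_r$. Without it, the residual covariance would be inflated by the factor $1+\|u\|^2$. This correction is what allows the number of features to be almost $n$.

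### 3.3 Multiple regression imputation

**Algorithm 1.**

*Step 1.* Declare each complete unit *eligible* with probability $1/2$, independently.

*Step 2.* For each incomplete unit $(r,v)$, independently, draw a donor uniformly among the eligible units $W'$ of its half for which $\Pi_rW'$ lies in the cell of $v$.

*Step 3.* Complete the unit by (3.1). If there is no such donor, set its missing part to zero.

*Step 4.* Run Steps 1 to 3 independently for $w=1,\dots,q$, which gives the completed samples $(W_i^{(w)})_{i\le n}$.

Several ingredients are classical. Residuals from nearby donors were used by Schenker and Taylor (1996). Step 1 is a half-sample form of the approximate Bayesian bootstrap of Rubin and Schenker (1986). Compensating for estimation noise by reducing the added noise is related to unbiased estimation of normal densities (Ghurye and Olkin, 1969). The landmarks act as a randomized range finder (Halko et al., 2011).

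### 3.4 Inference

An *analysis* concerns a parameter $Q=\Phi(\mathbb E\psi(W))$. Here $\psi$ takes values in a separable Hilbert space, and $\Phi$ is real-valued and continuously differentiable near $\mathbb E\psi(W)$. Put
$$\varphi=\langle\nabla\Phi(\mathbb E\psi(W)),\psi\rangle,\qquad U=\operatorname{Var}\varphi(W).$$

On each completed sample, the analyst computes the mean $\widehat\psi^{(w)}$ of the $\psi(W_i^{(w)})$ and the estimate $\widehat Q^{(w)}=\Phi(\widehat\psi^{(w)})$. The analyst also computes the empirical variance $\widehat U^{(w)}$ of the numbers $\langle\nabla\Phi(\widehat\psi^{(w)}),\psi(W_i^{(w)})\rangle$. Rubin's estimate and variance are
$$\overline Q=\frac1q\sum_w\widehat Q^{(w)},\qquad \widehat T=\frac1{nq}\sum_w\widehat U^{(w)}+\frac{1+1/q}{q-1}\sum_w(\widehat Q^{(w)}-\overline Q)^2 .$$

An *imputation method* is any measurable, possibly randomized, rule which fills in the missing parts and leaves the observed parts unchanged. It does not know the analysis. We call it *proper* for a given law and analysis if there is $B\ge0$ such that, for every fixed $q$,
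$$\widehat U^{(w)}\overset{P}{\to}U,\qquad \sqrt n\,\big(\widehat Q^{(w)}-Q\big)_{w\le q}\overset{d}{\to}\big(\sqrt{U+B}\,G_0+\sqrt B\,G_w\big)_{w\le q},\tag{3.3}$$
where $G_0,\dots,G_q$ are independent standard normal variables.

This is the limit for which Rubin's rules were designed. If $U>0$ and $q\ge2$, it gives
$$\frac{\overline Q-Q}{\widehat T^{1/2}}\overset d\to\frac{G}{\{1-\gamma+\gamma\chi^2_{q-1}/(q-1)\}^{1/2}},\qquad\gamma=\frac{(1+1/q)B}{U+(1+1/q)B},$$
with $G$ standard normal and independent of the denominator. In particular, the limiting coverage of Rubin's interval tends to its nominal level as $q$ grows.

## 4 Theoretical results

### 4.1 Assumptions

Let $P$ be the law of $W$.

**(A.1)** The curve $X$ is Gaussian. The error $\varepsilon$ is $\mathcal N(0,\sigma^2)$ with $\sigma>0$, and is independent of $X$.

**(A.2)** The eigenvalues of the covariance operator of $X$ satisfy $\lambda_k=O(k^{-a})$ for some $a>1$.

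**(A.3)** We have $p=\mathbb P(r=*)\in(0,1)$. There is a fixed set $\mathcal I_0$, possibly empty, contained in every $O$. Given the pattern $r$, the variable $W$ has a density $\omega_r$ with respect to $P$ which depends only on $X\mathbf 1_{\mathcal I_0}$. The functions $\omega_r$ are bounded and Lipschitz, uniformly in $r$, and $\omega_*$ is bounded away from zero.

**(A.4)** The analysis has *order* $s\in(0,2]$, in the following sense. The function $\psi$ is Borel. There are constants $C,\beta$ and a measurable family of linear maps $\dot\psi(x,y)$, equal to zero if $s\le1$, such that for all $x,h\in L^2(\mathcal I)$ and $y\in\mathbb R$,
$$\|\psi(x,y)\|+\|\dot\psi(x,y)\|\le C(1+\|x\|+|y|)^\beta,$$
$$\|\psi(x+h,y)-\psi(x,y)-\dot\psi(x,y)h\|\le C(1+\|x\|+|y|+\|h\|)^\beta\|h\|^s .$$

All parameters of the law are unknown, and (A.2) is only an upper bound. Assumption (A.3) covers data missing completely at random with $0<p<1$. It also covers the case where $O$ is independent of $(X,Y,\delta)$, $0<p<1$, and $\mathbb P(\delta=1\mid X,Y)$ is a Lipschitz function of $X\mathbf 1_{\mathcal I_0}$ bounded away from zero. Assumption (A.4) requires no continuity in $y$, so proportions such as $\mathbb P(Y\le y_0)$ have order 2.

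In three respects our setting differs from that of Crambes et al. (2024). The variables are Gaussian rather than bounded. The curves are observed exactly on $O$, rather than on a grid. The response mechanism may not depend on parts of the curve that can be missing.

### 4.2 Asymptotic results

Let $\pi$ be the law of $r$ given $r\ne*$. Define $\mu_r=\mathbb E_P[\varphi\mid\Pi_rW]$ and
$$\chi=\int\frac{\omega_r}{\omega_*}(\varphi-\mu_r)\,\pi(dr),\qquad \tau^2=\int\mathbb E_P[\omega_r(\varphi-\mu_r)^2]\,\pi(dr),$$
$$B=\frac{(1-p)^2}{p}\,\mathbb E_P[\omega_*\chi^2]+(1-p)\tau^2.\tag{4.1}$$

**Theorem 4.1.** *Under (A.1)–(A.4), Algorithm 1 has the following properties.*

*(i) If $s(a-1)>1$, it is proper, with $B$ given by (4.1).*

*(ii) If $s(a-1)\le1$, then $\overline Q-Q=O_P\big((n/\log n)^{-s(a-1)/2}\big)$ for every fixed $q$.*

*(iii) If $\psi(z)=(z,z\otimes z)$, with the Hilbert–Schmidt norm on the second component, the conclusion of (i) holds for every $a>1$.*

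These statements hold for each fixed law and analysis; we do not claim uniformity over them. The next result shows that no method can improve the condition in (i) or the exponent in (ii).

**Theorem 4.2.** *Let $a>1$ and $s\in(0,2]$. There is $c>0$ with the following property. For every imputation method, using any number $q_n$ of imputations, there are a law satisfying (A.1)–(A.3) and a real function $\psi$ of order $s$ such that, with $\Phi$ the identity,*
$$\mathbb P\Big(\overline Q-\frac1n\sum_{i=1}^n\psi(W_i)\ge c\,n^{-s(a-1)/2}\Big)\to1 .$$
*Under this law, data are missing completely at random, $p=1/2$, and no response is missing. If $s=2$, then $\psi$ is a polynomial of degree two. If $s(a-1)\le1$, the method is not proper for some such law and analysis.*

**Corollary 4.3.** *Fix $a>1$ and $s\in(0,2]$. A method which is proper for every law satisfying (A.1)–(A.3) and every analysis of order $s$ exists if and only if $s(a-1)>1$.*

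For Lipschitz analyses the condition is $a>2$. For analyses of order 2 it is $a>3/2$. Further differentiability cannot lower this last threshold, since the counterexample is already quadratic. Curves with the eigenvalue decay of Brownian motion, $a=2$, are covered for every $s>1$.

**Remark 4.4.** Part (iii) applies to functional principal component regression with a fixed number $k$ of components, provided $\lambda_k>\lambda_{k+1}$. Indeed, the population $k$-component prediction at a given curve is then a continuously differentiable function of the first two moments of $W$.

**Remark 4.5.** When data are missing completely at random, Jensen's inequality gives $\mathbb E_P\chi^2\le\tau^2\le U$. Hence $U+B\le U/p$. Under (i) or (iii), and in the limit of many imputations, the method is therefore at least as efficient as the complete-case analysis.

## 5 Proofs

### 5.1 Conventions

The constants $C,c>0$ depend neither on $n$ nor on $r$. By interlacing, the covariance operator of $W$ and all its compressions have $k$-th eigenvalue at most $Ck^{-a}$.

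If $s>1$ and $a\ge2$, we replace $a$ by a number in $(1+1/s,2)$. In proving Theorem 4.1 we may therefore assume that $s\le1$ or $a<2$. Put $b_n=K^{-a/2}$ in case (iii), and $b_n=K^{-s(a-1)/2}$ otherwise. Note that $K^{-a}=o(1/n)$.

In Sections 5.2 to 5.4 we consider one half and one imputation. We condition on which units are complete and which are eligible. Let $n_0$ and $n_1$ be the numbers of incomplete and of eligible units in the half. With probability tending to one, $n_0$, $n_1$ and $|\mathcal T|$ all exceed $cn$, and we assume that they do. The units are then independent, and the complete ones have law $\omega_*P$.

We use the following *subsample argument* twice. A law with density at least $c$ with respect to $P$ is a mixture having $P$ as a component of weight $c$. A sample of size $N$ from it therefore contains, outside an event of exponentially small probability, a sample of size $\lfloor cN/2\rfloor$ from $P$.

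Fix $r$ and the landmarks, and let $W\sim P$. Put $V=\Pi_rW$ and $F=F(V)$, and write
$$\Pi_r^\perp W=m_r(V)+Z=m_F(F)+R,\qquad V=\mathbb E[V\mid F]+R^o,$$
where $m_r(V)$ and $m_F(F)$ are the conditional expectations given $V$ and given $F$. By Gaussianity, $Z$ is independent of $V$, and $(R^o,R)$ is independent of $F$. The map $m_F$ is linear, because $F$ contains the constant 1. Since $F$ contains the first $\ell$ coordinates of $V$, martingale convergence gives, for each $r$ and uniformly in the landmarks,
$$\mathbb E_P\|m_r(V)-m_F(F)\|^2\to0.\tag{5.1}$$
No rate in (5.1) will be needed. By (A.3), $\omega_r$ and $\omega_*$ are functions of $V$.

### 5.2 Approximation by the features

**Lemma 5.1.** *For each $r$, outside an event of probability at most $Ce^{-cK}$, the landmarks satisfy $\|\operatorname{Cov}R^o\|_{\rm op}\le CK^{-a}$.*

Such landmarks are called *good* for $r$.

*Proof.* We follow the argument of Halko et al. (2011). Let $\kappa_1\ge\kappa_2\ge\dots$ be the eigenvalues of $\operatorname{Cov}V$. Apply the subsample argument and take differences of pairs. The span of the $\Pi_rL_j$ then contains $N\ge cK$ independent centered Gaussian vectors. In the eigenbasis they have coordinates $(\sqrt{\kappa_k}\zeta_{jk})_k$, with $\zeta_{jk}$ independent standard normal.

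Put $k_0=\lfloor N/4\rfloor$, $A_1=(\zeta_{jk})_{j\le N,k\le k_0}$ and $A_2=(\sqrt{\kappa_k}\zeta_{jk})_{j\le N,k>k_0}$. We use the bound on the smallest singular value of a Gaussian matrix (Vershynin, 2012, Corollary 5.35), and Chevet's inequality with Gaussian concentration. Outside probability $2e^{-N/32}$ they give
$$s_{\min}(A_1)\ge\sqrt N/4,\qquad\|A_2\|_{\rm op}\le2\sqrt{N\kappa_{k_0+1}}+\Big(\sum_{k>k_0}\kappa_k\Big)^{1/2}\le CN^{(1-a)/2}.$$

Let $x$ have norm at most one and be orthogonal to all $\Pi_rL_j$. Then $A_1(\sqrt{\kappa_k}x_k)_{k\le k_0}=-A_2(x_k)_{k>k_0}$. Therefore
$$\operatorname{Var}\langle V,x\rangle\le16\|A_2\|_{\rm op}^2/N+\kappa_{k_0+1}\le CK^{-a}.$$
For a general $x$, the component in the span of the $\Pi_rL_j$ contributes only a function of $F$ to $\langle V,x\rangle$. The bound on the conditional variance follows. ∎

Put $\bar\omega_r=\mathbb E_P[\omega_r\mid F]$ and $\bar\omega_*=\mathbb E_P[\omega_*\mid F]$. For good landmarks, the Gaussian Poincaré inequality, applied conditionally on $F$, gives
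$$\mathbb E_P(\omega_r-\bar\omega_r)^2+\mathbb E_P(\omega_*-\bar\omega_*)^2\le CK^{-a}.\tag{5.2}$$

Let $\widetilde W$ be an independent copy of $W$, with residuals $\widetilde Z,\widetilde R^o,\widetilde R$. Define $W^\sharp=V+m_F(F)+\widetilde R$.

**Lemma 5.2.** *For good landmarks,*
$$\|\mathbb E[\bar\omega_r\psi(W^\sharp)]-\mathbb E_P[\omega_r\psi]\|\le C(b_n+K^{-a/2}).$$

*Proof.* By (5.2), it suffices to bound $\mathbb E[\bar\omega_r\{\psi(W)-\psi(W^\sharp)\}]$ by $Cb_n$. We have
$$W=\mathbb E[W\mid F]+R^o+R,\qquad W^\sharp=\mathbb E[W\mid F]+R^o+\widetilde R .$$
The $k$-th eigenvalues of $\operatorname{Cov}R^o$ and $\operatorname{Cov}R$ are at most $C(k\vee K)^{-a}$ and $Ck^{-a}$. Also, $R^o$ has no response coordinate, since an observed response is one of the features.

*Case $s\le1$.* Given $F$, the variable $W^\sharp$ has the law of $W+\widetilde R^o-R^o$. By (A.4), the difference is at most $C(\mathbb E\|R^o\|^2)^{s/2}\le CK^{-s(a-1)/2}$.

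*Case $s>1$ and $a<2$.* The two conditional covariances differ by $\Omega=\mathbb E[R^o\otimes R+R\otimes R^o]$. A cross-covariance operator is the product of the square roots of the two covariances with a contraction between them. Horn's inequality for singular values therefore bounds the nuclear norm:
$$\|\Omega\|_1\le C\sum_k(k\vee K)^{-a/2}k^{-a/2}\le CK^{1-a}.$$
Write $\Omega=\Omega_+-\Omega_-$ for its positive and negative parts. Let $\zeta_\pm\sim\mathcal N(0,\Omega_\pm)$ be independent of everything else. Given $F$, the variables $W+\zeta_-$ and $W^\sharp+\zeta_+$ have the same Gaussian law.

Suppose that $\delta=1$. Then $\zeta_\pm$ have no response coordinate, and we expand $\psi$ by (A.4). The linear terms have mean zero. Adding $\zeta_\pm$ thus changes each weighted expectation by at most $C\|\Omega\|_1^{s/2}\le Cb_n$.

Suppose that $\delta=0$. Then $R=R_0+\varepsilon e_1$ with $\varepsilon$ independent of $(F,R^o,R_0)$, and likewise for $\widetilde R$. Integrating out the errors leaves $\Omega$ unchanged. It replaces $\psi$ and $\dot\psi$ by their convolutions in $y$ with the $\mathcal N(0,\sigma^2)$ density. These have $y$-derivatives of all orders, with polynomial growth. For an increment $(h,t)\in\mathbb H$, the Taylor remainder is therefore at most a polynomial weight times $\|h\|^s+|t|\|h\|+t^2$. The preceding argument then applies.

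*Case (iii).* The difference equals $(0,\Omega)$, and
$$\|\Omega\|_{\rm HS}\le2\|\operatorname{Cov}R^o\|_{\rm op}^{1/2}(\mathbb E\|R\|^2)^{1/2}\le CK^{-a/2}.\qquad∎$$

### 5.3 One imputed unit

Let $\nu$ be the following law of $(r,v,W')$. The pair $(r,v)$ is distributed as an incomplete unit. Then $W'$ is drawn from $\omega_*P$ conditionally on $\Pi_rW'$ lying in the cell of $v$. We write $\nu_r$ for the conditional law given $r$, and $\nu[\cdot]$ for integration.

We compare (3.1) with the ideal imputation
$$W^\circ=v+m_r(v)+Z',$$
where $Z'$ is the true residual of the donor. Under $\nu_r$, the variable $Z'$ is independent of $(v,v')$ and has the law of $Z$. Hence $W^\circ$ has law $\omega_rP$. Put $\Delta=\psi(W^\star)-\psi(W^\circ)$.

**Lemma 5.3.** *With $\mathbb E$ the expectation over the training half,*
$$\mathbb E\,\nu[\|\Delta\|^4]\to0,\qquad\mathbb E\|\nu[\Delta]\|\le Cb_n+o(n^{-1/2}).$$

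*Proof.* We always have $\rho\le1$ and $\|u\|\le1$. Every moment of $\psi(W^\star)$ thus grows at most polynomially in $n$, and events of probability $O(e^{-cK})$ are negligible.

Fix $r$ and an arbitrary sequence of good landmarks. All the quantities shown below to tend to zero are also bounded uniformly in $r$ and in the good landmarks. Dominated convergence will then allow integration over both.

*Step 1: change of measure.* Let $\nu^0$ be defined like $\nu_r$, with both densities replaced by 1. Under $\nu^0$, both $v$ and $v'$ have the law of $V$. Write $A$ for their common cell and $\omega_*^A=\mathbb E_P[\omega_*\mid V\in A]$. We compute the density of $\nu_r$ and define a law $\bar\nu$ by
$$\frac{d\nu_r}{d\nu^0}=\frac{\omega_r(v)\,\omega_*(v')}{\omega_*^A},\qquad\frac{d\bar\nu}{d\nu^0}=\frac{\bar\omega_r(f)\,\bar\omega_*(f')}{\omega_*^A}.$$
Both densities are bounded. By (5.2), they differ by $O(K^{-a/2})=o(n^{-1/2})$ in $L^2(\nu^0)$.

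Let $\mathbb P^0$ be the law under which $(v,W')\sim\nu^0$ and, independently, the regression sample is drawn from $\bar\omega_*P$. By (5.2), the likelihood ratio of the true regression sample has second moment at most $(1+CK^{-a})^n\le C$.

Under $\mathbb P^0$, the residuals $R'$ of the donor and $R_t$ of the regression sample are independent copies of $R$. They are also independent of $(v,f',(F_t))$. Both facts remain true when $\bar\nu$ replaces $\nu^0$, because all the densities involved depend only on features.

*Step 2: the weights.* The weights are invariant under an injective linear change of the features. We may thus assume that $F=(1,\zeta)$ under $P$, with $\zeta$ standard normal of dimension at most $K+\ell=o(n)$.

Apply the subsample argument and the singular value bound for independent isotropic sub-Gaussian rows (Vershynin, 2012, Theorem 5.39). They show that the event $\mathcal E=\{\sum_tF_tF_t^\top\succeq cn\,\mathrm{Id}\}$ fails with exponentially small probability. Put
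$$\mathcal G=\mathcal E\cap\{\|f\|^2\le4K,\ \|f'\|^2\le4K\}.$$
Its complement has probability $O(e^{-cK})$. On $\mathcal E$ we have $\|H\|_{\rm op}^2\le C/n$. For large $n$, the identities (3.2) hold on $\mathcal G$, and
$$1-\rho\le\|u\|^2\le CK/n\to0.\tag{5.3}$$

By (3.2) and the linearity of $m_F$, on $\mathcal G$,
$$W^\star=v+m_F(f)+R^\star,\qquad R^\star=\rho R'+\sum_tu_tR_t.\tag{5.4}$$
Under $\mathbb P^0$, given $(v,f',(F_t))$, the variable $R^\star$ has exactly the law of $R$. In particular, every moment of $\mathbf 1_{\mathcal G}\psi(W^\star)$ is bounded.

Put $\Theta=\bar\nu[\mathbf 1_{\mathcal G}\psi(W^\star)]$. By Step 1, the Cauchy–Schwarz inequality and Lemma 5.2, it now suffices to prove
$$\mathbb E^0[\mathbf 1_{\mathcal G}\|\Delta\|^8]\to0,\qquad n\,\mathbb E^0\big\|\Theta-\mathbb E[\bar\omega_r\psi(W^\sharp)]\big\|^2\to0.\tag{5.5}$$

*Step 3: the first limit.* By (5.1), (5.3) and (5.4), $W^\star-W^\circ\to0$ in probability. By (A.4), replacing the curve of $W^\star$ by that of $W^\circ$ changes $\psi$ by $o_P(1)$. If $\delta=1$, the two responses are equal.

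If $\delta=0$, the responses are $y^\circ+t_n+\rho\varepsilon'$ and $y^\circ+\varepsilon'$. Here $t_n=o_P(1)$, and the donor's error $\varepsilon'$ is independent of $(X^\circ,y^\circ,t_n,\rho)$. For fixed $(x,y)$, the map $(t,\rho)\mapsto\psi(x,y+t+\rho\varepsilon')$ is continuous in probability at $(0,1)$. This follows from Lusin's theorem and the continuity of $\mathcal N(y+t,\rho^2\sigma^2)$ in total variation. The law of $(X^\circ,y^\circ)$ does not depend on $n$, so dominated convergence applies.

In both cases $\Delta\to0$ in probability, and the moment bounds give the first limit.

*Step 4: the second limit.* Regard $\psi_v=\psi(v+m_F(f)+\widetilde R)$ as a square integrable function of $\widetilde W$. Let $\psi_v^{[k]}$ be its component in the $k$-th Wiener chaos of $\widetilde W$.

We use Mehler's formula (Janson, 1997, Chapter 4). For two functions $g_1,g_2$ of $t$-correlated copies of a Gaussian element, it states that $\mathbb E\langle g_1,g_2\rangle=\sum_kt^k\langle g_1^{[k]},g_2^{[k]}\rangle$.

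Take two independent draws from $\bar\nu$ which share the regression sample. Given their observed parts and all the features, their residuals $R^\star$ in (5.4) are $\langle u_1,u_2\rangle$-correlated copies of $R$. Hence
$$\mathbb E^0\big[\|\Theta\|^2\mid(F_t)\big]=\sum_{k\ge0}\|\Theta_k\|^2,\qquad\Theta_k=\bar\nu\big[\mathbf 1_{\mathcal G}\,u^{\otimes k}\otimes\psi_v^{[k]}\big].$$
The term $\Theta_0$ is the conditional mean of $\Theta$. It differs negligibly from $\bar\nu[\psi_v^{[0]}]=\mathbb E[\bar\omega_r\psi(W^\sharp)]$. It remains to show that $\sum_{k\ge1}\|\Theta_k\|^2=o(1/n)$, uniformly on $\mathcal E$.

The coordinates of $f$ are orthonormal in $L^2(\nu^0)$, and so are those of $f'$. For any Hilbert-valued $\Upsilon$, Bessel's inequality gives
$$\|\bar\nu[f\otimes\Upsilon]\|^2+\|\bar\nu[f'\otimes\Upsilon]\|^2\le C\nu^0[\|\Upsilon\|^2].\tag{5.6}$$
Write the first factor of $u^{\otimes k}$ as $H(f-\rho f')$. Then (5.3) and (5.6) give
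$$\sum_{k\ge2}\|\Theta_k\|^2\le\frac Cn\,\nu^0\big[\mathbf 1_{\mathcal G}\|u\|^2\|\psi_v\|^2\big]=o(1/n).$$

For $k=1$, use the identity
$$\mathbf 1_{\mathcal G}(f-\rho f')=(f-f')-\mathbf 1_{\mathcal G^c}f+(1-\rho\mathbf 1_{\mathcal G})f'.$$
By (5.3) and (5.6), the last two terms contribute $o(1/n)$ to $\|\Theta_1\|^2$. For the first term, put $g_n=\bar\omega_r\psi_V^{[1]}$, and let $A$ be the cell of $V$. Since $v$ and $v'$ are independent given their cell,
$$\bar\nu\big[(f-f')\otimes\psi_v^{[1]}\big]=\mathbb E_P\Big[F\otimes\Big\{g_n-\frac{\bar\omega_*}{\omega_*^A}\,\mathbb E_P[g_n\mid A]\Big\}\Big].\tag{5.7}$$

The argument of Step 3, with $\rho=1$, shows that $\psi_V\to\psi(V+m_r(V)+\widetilde Z)$ in $L^2$. With (5.2), it follows that $g_n$ converges in $L^2$ to a fixed function $g$ of $V$. By martingale convergence, $\mathbb E_P[g_n\mid A]\to g$ in $L^2$ as well, and the bounded ratio $\bar\omega_*/\omega_*^A$ tends to 1 in probability.

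The expression in braces thus tends to zero in $L^2$. By Bessel's inequality, (5.7) tends to zero. Since $\|H\|^2_{\rm op}\le C/n$, we obtain $\|\Theta_1\|^2=o(1/n)$, which proves (5.5). ∎

### 5.4 Sampling of the donors

Let $N_i$ be the number of possible donors of the incomplete unit $i$, and let $j(i)$ be the one selected. Let $h(r,v,W')$ be a nonrandom Hilbert-valued function, possibly depending on $n$, with norm $\|h\|_4$ in $L^4(\nu)$. Put
$$S(h)=\sum_i\mathbf 1_{\{N_i>0\}}\,h(r_i,v_i,W_{j(i)}).$$

Define $h_1=\nu[h\mid r,v]$, $\tilde h=h-h_1$ and $h_2=\nu[\tilde h\mid r,W']$. For given $r$, let $p_A$ and $p'_A$ be the probabilities of $\{\Pi_rW\in A\}$ under $\omega_*P$ and $\omega_rP$. By (A.3), $p'_A\le Cp_A$. With $A$ the cell of $\Pi_rW'$, put
$$\chi_h(W')=\int\frac{p'_A}{p_A}\,h_2(r,W')\,\pi(dr).$$
Finally, let $\bar h_i$ be the average of $\tilde h(r_i,v_i,\cdot)$ over the possible donors of $i$, and let $\xi_i=\tilde h(r_i,v_i,W_{j(i)})-\bar h_i$. Both are set to zero if $N_i=0$.

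**Lemma 5.4.** *We have*
$$S(h)=\sum_ih_1(r_i,v_i)+\frac{n_0}{n_1}\sum_{j\ \mathrm{eligible}}\chi_h(W_j)+\sum_i\xi_i+\mathrm{Rem},\tag{5.8}$$
*where $\mathbb E\|\mathrm{Rem}\|\le o(\sqrt n)\|h\|_4$ uniformly in $h$. Moreover, $\mathbb E\|\bar h_i\|^2\le o(1)\|h\|_4^2$, and*
$$\mathbb E\|S(h)-n_0\nu[h]\|\le C\sqrt n\,\|h\|_4.\tag{5.9}$$

*Proof.* For given $r$, the number $N_A$ of eligible units in the cell $A$ is binomial with mean $n_A=n_1p_A$. It satisfies $\mathbb E[(N_A+1)^{-1}]\le1/n_A$. Since $\sum_Ap'_A/n_A\le CM/n$,
$$\mathbb P(N_i=0)+\mathbb E[\mathbf 1_{\{N_i>0\}}/N_i]\le CM/n.\tag{5.10}$$

Start from the identity $S(h)=\sum_i\mathbf 1_{\{N_i>0\}}h_1(r_i,v_i)+\sum_i\bar h_i+\sum_i\xi_i$. By Hölder's inequality, removing the indicator costs at most $Cn(M/n)^{3/4}\|h\|_4=o(\sqrt n)\|h\|_4$ in $L^1$.

Given $(r_i,v_i,N_i)$, the variable $\bar h_i$ is an average of $N_i$ independent centered terms. By (5.10) and the Cauchy–Schwarz inequality, $\mathbb E\|\bar h_i\|^2\le C(M/n)^{1/2}\|h\|_4^2$. Given the eligible units, the $\bar h_i$ are independent and identically distributed. Up to $o(\sqrt n)\|h\|_4$, we may therefore replace their sum by its conditional mean,
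$$n_0\int\sum_{A:\,N_A>0}\frac{p'_A}{N_A}\sum_{j\in A}h_2(r,W_j)\,\pi(dr).$$

Replacing $N_A$ by $n_A$ in the denominator gives the second term of (5.8). To bound the error, note that
$$\mathbb E\Big[\mathbf 1_{\{N_A>0\}}\frac{(N_A-n_A)^2}{N_A}\Big]\le\min(n_A,4)\le2\sqrt{n_A}.$$
The bound $n_A$ follows from the binomial variance. For $n_A\ge1$, the bound 4 follows from $1/N_A\le2/(N_A+1)$ and $\mathbb E[(N_A-n_A)^2/(N_A+1)]\le1+1/n_A$.

For fixed $r$, the function $h_2$ is centered within each cell. Let $\sigma_A^2$ be its second moment there. The error in the integrand then has second moment at most
$$2\sum_A(p'_A)^2\sigma_A^2n_A^{-3/2}\le\frac Cn\Big(\sum_Ap'_A\sigma_A^4\Big)^{1/2}\Big(\sum_A\frac{p'_A}{n_A}\Big)^{1/2}\le\frac Cn\Big(\frac Mn\Big)^{1/2}\nu_r[\|h\|^4]^{1/2}.$$
Integration over $r$ proves (5.8).

After $\nu[h]$ is subtracted from $h_1$, each sum in (5.8) consists of centered orthogonal terms with $L^2$ norm at most $C\|h\|_4$. This gives (5.9). ∎

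### 5.5 Proof of Theorem 4.1

Apply (5.9) to $\Delta$, conditionally on the training half. Lemma 5.3 gives
$$S(\Delta)=O_P(nb_n)+o_P(\sqrt n).$$
By (5.10) and Hölder's inequality, the units without a donor contribute $o_P(\sqrt n)$. Up to these errors, the imputed units thus contribute $S(\psi(W^\circ))$.

Since $\nu[\psi(W^\circ)]=\mathbb E[\psi(W)\mid r\ne*]$, a second use of (5.9), in both halves, yields
$$\|\widehat\psi^{(w)}-\mathbb E\psi(W)\|=O_P(n^{-1/2}+b_n).\tag{5.11}$$
This proves (ii).

The functions $\varphi$, $\varphi^2$ and $\|\psi\|^2$ also satisfy (A.4). Their completed-sample means are therefore consistent, by (5.11) with $b_n=K^{-s(a-1)/2}$. Together with the continuity of $\nabla\Phi$, this gives $\widehat U^{(w)}\to U$ in probability.

In cases (i) and (iii) we have $b_n=o(n^{-1/2})$. By (5.11), we can linearize $\Phi$, which replaces $\psi$ by $\varphi$. Apply (5.8) to $h=\varphi(W^\circ)$. Then $h_1=\mu_r$ and $\nu[\tilde h^2]=\tau^2$.

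Under $\omega_*P$, the variables $V$ and $Z$ are independent. It follows that $(p'_A/p_A)h_2$ is the conditional expectation of $(\omega_r/\omega_*)(\varphi-\mu_r)$ given $Z$ and the cell of $V$. These $\sigma$-fields increase to the one generated by $W$. Martingale convergence, followed by dominated convergence in $r$, gives $\chi_h\to\chi$ in $L^2(\omega_*P)$. Both functions are centered under $\omega_*P$.

We now remove the conditioning and add the two halves. Let $D_i=\mathbf 1_{\{r_i=*\}}$ and $\eta=(1-p)/p$. Represent Step 1 of the algorithm by independent uniform signs $\epsilon_i^{(w)}$, a complete unit being eligible when its sign is $+1$. Since $n_0/n_1\to2\eta$ in probability,
$$\sqrt n(\widehat Q^{(w)}-Q)=\frac1{\sqrt n}\sum_{i=1}^n\Big\{\varphi(W_i)-\mathbb E\varphi+\zeta_i+\eta D_i\epsilon_i^{(w)}\chi(W_i)\Big\}+\frac1{\sqrt n}\sum_{i:\,D_i=0}\xi_i^{(w)}+o_P(1),\tag{5.12}$$
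where
$$\zeta_i=\eta D_i\chi(W_i)-(1-D_i)(\varphi-\mu_{r_i})(W_i).$$

The variable $\zeta_i$ is centered, with variance $B$. It is uncorrelated with $\varphi(W_i)$, because the definition of $\chi$ gives
$$\mathbb E[\zeta_i\varphi(W_i)]=(1-p)\Big\{\mathbb E_P[\omega_*\chi\varphi]-\int\mathbb E_P[\omega_r(\varphi-\mu_r)\varphi]\,\pi(dr)\Big\}=0 .$$
The part of (5.12) common to all $w$ therefore has variance $U+B$. The terms containing signs are uncorrelated with it and with each other. Each has variance $\eta^2p\,\mathbb E_P[\omega_*\chi^2]$. The central limit theorem applies to the first sum, jointly in $w$.

Given all the units and signs, the $\xi_i^{(w)}$ are independent and centered. In each half, for each $w$, their conditional variances add up to
$$\mathbb E[S(\tilde h^2)\mid\text{units, signs}]-\sum_i\bar h_i^2=n_0\tau^2+o_P(n),$$
by Lemma 5.4. Their fourth moments are bounded. By Lyapunov's theorem, applied conditionally, the second sums in (5.12) converge to independent $\mathcal N(0,(1-p)\tau^2)$ variables. These are independent of the limit of the first sum.

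The variance specific to each imputation is thus $\eta^2p\,\mathbb E_P[\omega_*\chi^2]+(1-p)\tau^2=B$. This is (3.3). ∎

### 5.6 Proof of Theorem 4.2

*The laws.* Split $\mathcal I$ into two intervals $\mathcal I_1$ and $\mathcal I_2$. Using orthonormal bases, identify each $L^2(\mathcal I_j)$ with $\bigoplus_{l\ge0}\mathbb R^{2^l}$. Let $J=\bigoplus_lJ_l$, where each $J_l$ is an orthogonal matrix. With independent standard normal vectors $\zeta_l\in\mathbb R^{2^l}$, define the two parts of the curve by
$$X^{(1)}=(2^{-la/2}\zeta_l)_{l\ge0},\qquad X^{(2)}=JX^{(1)}.$$
Then $\lambda_k\le2^{1+a}k^{-a}$.

Take $\alpha=0$, $\theta=0$, $\sigma=1$ and $\delta=1$. Let $O$ equal $\mathcal I$ or $\mathcal I_1$ with probability $1/2$ each, independently of $W$. Assumptions (A.1)–(A.3) hold.

*The analyses.* Put
$$\psi_J(x,y)=y+\|x^{(2)}-Jx^{(1)}\|^s .$$
This function has order $s$. Indeed, $\|\cdot\|^s$ is $s$-Hölder for $s\le1$, and has an $(s-1)$-Hölder gradient for $1<s\le2$.

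We have $\psi_J(W_i)=Y_i$ and $Q=0$. Hence $\overline Q-n^{-1}\sum_i\psi_J(W_i)$ is the average, over all pairs $(i,w)$, of the nonnegative second term of $\psi_J(W_i^{(w)})$.

*The bound.* Draw the $J_l$ independently from the Haar measures. Given $n$, choose $l$ with $2n\le2^l<4n$. Let $E\subset\mathbb R^{2^l}$ be the span of the vectors $\zeta_{i,l}$ of the complete units. Its codimension is at least $n$.

For an incomplete unit $i$, let $\zeta_i^\perp$ be the component of $\zeta_{i,l}$ orthogonal to $E$. Outside probability $Ce^{-cn}$, we have $\|\zeta_i^\perp\|\ge\sqrt n/2$.

Condition on all the normal vectors, patterns and errors, and on the randomization of the method. Condition also on the $J_k$ for $k\ne l$, and on the restriction of $J_l$ to $E$. This determines the observed data, and hence the imputations. However, $J_l\zeta_i^\perp$ is still uniform on the sphere of radius $\|\zeta_i^\perp\|$ in $(J_lE)^\perp$.

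At the imputed unit $(i,w)$, block $l$ of $x^{(2)}-Jx^{(1)}$ equals $2^{-la/2}(z-J_l\zeta_i^\perp)$, where $z$ is fixed by the conditioning. By concentration on the sphere, outside probability $Ce^{-cn}$, the distance from $J_l\zeta_i^\perp$ to the span of $z$ is at least $\|\zeta_i^\perp\|/2$. Each pair $(i,w)$ with $i$ incomplete therefore contributes at least
$$\big\{(4n)^{-a/2}\sqrt n/4\big\}^s=c_0\,n^{-s(a-1)/2},$$
except with probability $Ce^{-cn}$.

By Markov's inequality, outside probability $Ce^{-cn}$, at most $nq_n/6$ pairs are exceptional. Outside a similar probability, at least $n/3$ units are incomplete. The inequality of the theorem thus holds with the constant $c_0/6$, and its failure probability, averaged over $J$, is summable in $n$. For almost every $J$, the failure probability therefore tends to zero. Fix one such $J$.

*Consequence.* Suppose that $s(a-1)\le1$, and take $q_n=q$ fixed. With probability tending to one,
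$$\sqrt n(\overline Q-Q)\ge n^{-1/2}\sum_iY_i+c_0/6 .$$
Hence $\liminf_n\mathbb P(\overline Q>Q)>1/2$. Since $U=1$, the limit (3.3) would force this probability to tend to $1/2$. The method is therefore not proper. ∎

Corollary 4.3 follows from Theorem 4.1(i) and Theorem 4.2.

## References

Aerts, M., Claeskens, G., Hens, N. and Molenberghs, G. (2002). Local multiple imputation. *Biometrika* 89, 375–388.

Chen, S. and Haziza, D. (2019). Multiply robust nonparametric multiple imputation for the treatment of missing data. *Statist. Sinica* 29, 2035–2053.

Crambes, C., Daayeb, C., Gannoun, A. and Henchiri, Y. (2024). Multiple imputation in the functional linear model with partially observed covariate and missing values in the response. *Comm. Statist. Theory Methods*.

Ghurye, S. G. and Olkin, I. (1969). Unbiased estimation of some multivariate probability densities and related functions. *Ann. Math. Statist.* 40, 1261–1271.

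Halko, N., Martinsson, P.-G. and Tropp, J. A. (2011). Finding structure with randomness. *SIAM Rev.* 53, 217–288.

Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.

Kneip, A. and Liebl, D. (2020). On the optimal reconstruction of partially observed functional data. *Ann. Statist.* 48, 1692–1717.

Kraus, D. (2015). Components and completion of partially observed functional data. *J. R. Stat. Soc. B* 77, 777–801.

Meng, X.-L. (1994). Multiple-imputation inferences with uncongenial sources of input. *Statist. Sci.* 9, 538–558.

Murray, J. S. (2018). Multiple imputation: a review of practical and theoretical findings. *Statist. Sci.* 33, 142–159.

Petrovich, J., Reimherr, M. and Daymont, C. (2022). Highly irregular functional generalized linear regression with electronic health records. *J. R. Stat. Soc. C* 71.

Ramsay, J. O. and Silverman, B. W. (2005). *Functional Data Analysis*, 2nd ed. Springer.

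Rao, A. R. and Reimherr, M. (2021). Modern multiple imputation with functional data. *Stat* 10. arXiv:2011.12509.

Robins, J. M. and Wang, N. (2000). Inference for imputation estimators. *Biometrika* 87, 113–124.

Rubin, D. B. (1987). *Multiple Imputation for Nonresponse in Surveys*. Wiley.

Rubin, D. B. and Schenker, N. (1986). Multiple imputation for interval estimation from simple random samples with ignorable nonresponse. *J. Amer. Statist. Assoc.* 81, 366–374.

Schenker, N. and Taylor, J. M. G. (1996). Partially parametric techniques for multiple imputation. *Comput. Statist. Data Anal.* 22, 425–446.

Schenker, N. and Welsh, A. H. (1988). Asymptotic results for multiple imputation. *Ann. Statist.* 16, 1550–1566.

Vershynin, R. (2012). Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*, 210–268. Cambridge University Press.

Xie, X. and Meng, X.-L. (2017). Dissecting multiple imputation from a multi-phase inference perspective. *Statist. Sinica* 27.

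Yang, S. and Kim, J. K. (2016). A note on multiple imputation for method of moments estimation. *Biometrika* 103, 244–251.
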